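\documentclass[reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\allowdisplaybreaks

\begin{document}
\title[Fronts of the viscous k-FORQ/MCH equation]{On the travelling fronts of the k-FORQ/MCH equation with viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35C07, 35L67, 34C37, 35Q53}
\keywords{k-FORQ/MCH equation, weak kink, undercompressive front, kinetic relation, vanishing viscosity.}

\begin{abstract}
We classify the pairs of constant states joined by a travelling front of the viscous k-FORQ/MCH equation on the line, for every $k$ and every viscosity $\epsilon>0$. For $k\ge0$ they are the pairs satisfying Oleinik's condition. For $k=-2\kappa^2<0$ they are described by one continuous function, defined by shooting. Each right state $u_+$ carries at most one undercompressive front, and none unless $\epsilon/(9\kappa)<|u_+|<\kappa$; here $\kappa$ is the amplitude of the weak kink of the inviscid equation. For a fixed left state $u_-\in(0,2\kappa)$, undercompressive fronts exist for small $\epsilon$. As $\epsilon\to0$ they converge to a smooth kink if $u_-<\kappa$, to the weak kink if $u_-=\kappa$, and to a kink with an energy-dissipating corner if $u_->\kappa$. In the last case $u_++\kappa$ is exponentially small, and we compute the exponent.
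\end{abstract}

\maketitle

\section{Introduction}

The k-FORQ/MCH equation
\begin{equation}\label{1-1}
y_t+(u^2-u_x^2)y_x+2u_xy^2+ku_x=0,\qquad y=u-u_{xx},\quad k\in\mathbb R,
\end{equation}
is an integrable cubic relative of the Camassa--Holm equation. It goes back to Fokas \cite{F}, Fuchssteiner \cite{Fu}, Olver and Rosenau \cite{OR} and Qiao \cite{Q}.

Its nonsmooth solutions have been studied from several sides. Gui, Liu, Olver and Qu \cite{GLOQ} treated peakons and wave breaking, and Q.~Zhang \cite{Z} constructed entropy solutions of finite energy. Xia, Qiao and Li \cite{XQL} found that for $k=-2\kappa^2<0$ the equation has, besides smooth kinks, the \emph{weak kink}
\begin{equation}\label{1-2}
u=\kappa\,\operatorname{sgn}(x-ct)\big(e^{-|x-ct|}-1\big),\qquad c=k/2 .
\end{equation}
Wang and Zhang \cite{WZ} recall these kinks as a feature that separates $k\neq0$ from $k=0$. They then study an optimal control problem on a bounded domain for the viscous equation
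\begin{equation}\label{1-3}
y_t-\epsilon y_{xx}+(u^2-u_x^2)y_x+2u_xy^2+ku_x=0,\qquad y=u-u_{xx},\quad\epsilon>0 .
\end{equation}
This raises a question: \emph{what does the viscosity do to the kinks?} More generally, we ask which left and right states $u_-,u_+$ are joined by a travelling front of \eqref{1-3}, on the line and without control.

The question also belongs to the theory of nonclassical shocks. The end states of a front form a shock of $u_t+(u^3+ku)_x=0$. For $u_->0$, Oleinik's entropy condition reads $-u_-/2\le u_+<u_-$. We call a front \emph{compressive} if $-u_-/2<u_+<u_-$ and \emph{undercompressive} if $u_+<-u_-/2$. Jacobs, McKinney and Shearer \cite{JMS} found the undercompressive fronts of the modified KdV--Burgers equation. These exist at all large amplitudes and tend to kinks as the viscosity vanishes \cite{EHS}. General fluxes are treated in \cite{HS,BL}, and BBM dispersion in \cite{SSS}. All these profile equations are planar. Beyond the planar case, Bertozzi and Shearer \cite{BS} proved existence and nonexistence results for thin film equations, and Achleitner, Cuesta and Diez-Izagirre \cite{ACD} proved existence for a nonlocal diffusion. LeFloch and Mohammadian \cite{LM} found nonclassical shocks numerically in another model of Camassa--Holm type. We know of no earlier result on the fronts of \eqref{1-3}.

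Put $\kappa=\sqrt{\max(-k,0)/2}$. Our first result, Theorem \ref{thm5.1}, gives a continuous function $\psi$, depending on $k$ and $\epsilon$, with $b<\psi(b)\le 2b$. For $u_->0$, a compressive pair has a front exactly when $u_-<\psi(u_-+u_+)$, and a pair with $u_+\le-u_-/2$ has one exactly when $u_-=\psi(-u_+)$. No other pair has a front. The function $\psi$ is defined by shooting, and $\psi(b)=2b$ unless $\epsilon/(9\kappa)<b<\kappa$. Moreover, $\kappa$ is the supremum of $|u_+|$ over all undercompressive fronts and all viscosities when $k<0$. So the weak kink marks the exact boundary of nonclassical behaviour.

Our second result, Theorems \ref{thm6.1} and \ref{thm6.2}, describes the undercompressive fronts as $\epsilon\to0$, for $k<0$ and fixed $u_-\in(0,2\kappa)$. For $u_-\le\kappa$ they tend to the symmetric kinks. For $\kappa<u_-<2\kappa$ the right state is exponentially close to $-\kappa$, and the limit is an asymmetric kink with a corner. We do not prove stability of the fronts, uniqueness of the compressive profiles, or monotonicity of $\psi$.

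The profile equation has order three. As in \cite{BS}, we use a Lyapunov function and shoot along a one-dimensional invariant manifold. The main difficulty is to order the orbits without a phase plane. We show that the variational equation along a connecting orbit is cooperative in three different sets of variables on three consecutive intervals.

Section 2 sets up the profile equation. Section 3 constructs compressive fronts. Section 4 proves the comparison principle and defines $\psi$. Section 5 completes the classification, and Section 6 treats the limit $\epsilon\to0$.

\section{Preliminaries}

\subsection{Notations}

We write travelling waves as functions of $s=ct-x$, and a prime on such a function denotes $d/ds$. One integration of \eqref{1-3} gives, with a constant $A$,
\begin{equation}\label{2-1}
u'=w,\qquad w'=u-y,\qquad \epsilon y'=r-qy,
\end{equation}
where $q=u^2-w^2-c$ and $r=A-ku$. We use the polynomials
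\begin{gather*}
g(u)=u^3+(k-c)u-A,\qquad F(u,w)=(u^2-c)w-\tfrac13w^3,\\
\Gamma(u)=(u^2-c)^2+2ku^2-4Au-A^2,
\end{gather*}
so that $d\Gamma/du=4g$, and the following functions on the phase space:
\begin{gather*}
\beta=u+w,\qquad \sigma=r-qu,\qquad V=q+2uy+k,\qquad N=\epsilon w'+F(u,w),\\
E=q^2+2ku^2-4Au-A^2,\qquad L=E-4\epsilon ww',\qquad H=E-4\epsilon w\beta'.
\end{gather*}
Direct computation from \eqref{2-1} gives
\begin{gather}
q'=2wy,\qquad \beta'=\beta-y,\qquad \epsilon y''+qy'=-(2y^2+k)w,\label{2-2}\\
E'=-4\epsilon wy',\qquad L'=-4\epsilon(w^2+w'^2),\qquad H'=-4\epsilon\beta'^2,\label{2-3}\\
N'=\epsilon w+g(u)+uw^2,\label{2-4}\\
\sigma=uw^2-g(u)=\epsilon y'-qw',\qquad \sigma'=-Vw,\label{2-5}\\
E=L=H=\Gamma(u)\quad\text{wherever }w=0.\label{2-6}
\end{gather}
Thus $L$ decreases strictly along nonconstant orbits. The equilibria are $P_U=(U,0,U)$ with $g(U)=0$.

An \emph{ascent} is a maximal interval on which $w>0$. On an ascent we may use $u$ as the independent variable. A linear system is \emph{cooperative} if its off-diagonal coefficients and its forcing terms are nonnegative. For such a system nonnegative data stay nonnegative, and a positive component then stays positive.

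\subsection{Formulation of the travelling wave problem}

\begin{definition}
A \emph{front} with left state $u_-$ and right state $u_+$ is a nonconstant solution of \eqref{2-1}, for some $c$ and $A$, that tends to $P_{u_+}$ as $s\to-\infty$ and to $P_{u_-}$ as $s\to+\infty$.
\end{definition}

By \eqref{2-3}, every nonconstant solution of \eqref{2-1} that is bounded on $\mathbb R$ is a front. The roots of $g$ add up to zero, so a front satisfies
\begin{equation}\label{2-7}
4\epsilon\int_{\mathbb R}(w^2+w'^2)\,ds=\Gamma(u_+)-\Gamma(u_-)=(u_-+u_+)(u_--u_+)^3 .
\end{equation}
Hence $|u_+|<|u_-|$. By the symmetry $(u,A)\mapsto(-u,-A)$ we may assume $u_-=a>0$. We write the roots of $g$ as
\[
-b\le m<a,\qquad m=b-a,\qquad b/2<a\le2b,
\]
so that
\begin{equation}\label{2-8}
c=a^2-ab+b^2+k,\qquad A=ab(a-b)=b(c-b^2-k).
\end{equation}
For $a<2b$, compressive fronts run from $P_m$ to $P_a$, and undercompressive fronts run from $P_{-b}$ to $P_a$. Note that $\Gamma\ge\Gamma(-b)$ on $(-\infty,m]$ and that $\Gamma$ decreases on $[m,a]$. Also $\min\Gamma=\Gamma(a)$ if $a\ge b$, and $\min\Gamma=\Gamma(-b)$ if $a\le b$.

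The eigenvalues at $P_U$ solve
\begin{equation}\label{2-9}
(\epsilon\mu+q_U)(\mu^2-1)=2U^2+k,\qquad q_U=U^2-c,
\end{equation}
that is, $\epsilon\mu^3+q_U\mu^2-\epsilon\mu=g'(U)$. There is no nonzero imaginary root. If $g'(U)=0$, one root is negative, one is zero and one is positive. By continuity, $P_U$ is hyperbolic with one unstable direction if $g'(U)>0$, and with two if $g'(U)<0$.

So $P_{-b}$ has exactly one eigenvalue $\mu$ with positive real part, and $\mu-1$ has the sign of $2b^2+k$. The corresponding unstable manifold (the strong one if $a=2b$) has two branches. We call $\gamma$ the branch that starts with $w>0$, and $\gamma^-$ the other one. Along $\gamma$, as $s\to-\infty$,
\begin{equation}\label{2-10}
\frac{w}{u+b}\to\mu,\qquad \frac{y+b}{u+b}\to1-\mu^2,\qquad\frac{y'}{u+b}\to\mu(1-\mu^2).
\end{equation}

By \eqref{2-6}, the sets $\mathcal O_\pm=\{L<\min\Gamma,\ \pm w>0\}$ are open, disjoint and forward invariant. An orbit \emph{escapes upward} if it enters $\mathcal O_+$, and \emph{downward} if it enters $\mathcal O_-$. Both properties are open in the data and the parameters. An escaping orbit need not exist for all $s$.

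\begin{lemma}\label{lem2.1}
\begin{enumerate}
\item An orbit that does not escape tends to an equilibrium as $s\to+\infty$.
\item If $L<\Gamma(-b)$, then $w$ can vanish only where $u>m$. In particular, $\gamma^-$ has $w<0$ throughout and escapes downward.
\item If an ascent ends at a point with $m<u<a$, then $w'<0$ there, and $w$ stays negative as long as $u\ge m$. If also $L<\Gamma(-b)$ there, the orbit escapes downward.
\item If $u\ge a$, $w>0$ and $N>0$ at some time, then $w$ stays positive and the orbit escapes upward.
\item For fixed $k$ and bounded $a,b,\epsilon$, all fronts satisfy $|u|+|w|+\epsilon|y|\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Here $L\ge\min\Gamma$, so $w$ belongs to $H^1$ of the forward interval of existence and is bounded. The equation for $y$ is linear, so the orbit is global. Each unit interval contains a point where $|w'|\le C$. There $E\le C$, which bounds $u$ and hence $y$. So the orbit is bounded, and LaSalle's principle applies.

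(2) This follows from \eqref{2-6} and (1).

(3) If $w=w'=0$ at the end point, then $\epsilon w''=g(u)<0$ by \eqref{2-4}. This contradicts $w>0$ just before. The rest follows from \eqref{2-6}, the monotonicity of $\Gamma$ on $[m,a]$, (1) and (2).

(4) By \eqref{2-4}, $N$ increases while $w>0$, and at a zero of $w$ we would have $\epsilon w'=N>0$. Now use (1).

(5) On a front, $L$ lies between $\Gamma(u_-)$ and $\Gamma(u_+)$. At an extremum of $u$ we have $\Gamma(u)=L$, and at an extremum of $w$ we have $E=L$. This bounds $u$ and $w$. By \eqref{2-7}, $\epsilon\int y^2\le C$ over each unit interval. Since $(\epsilon^2y^2)'=2\epsilon y(r-qy)$, this bounds $\epsilon y$.
\end{proof}

\section{Existence of compressive fronts}

We first show that $\gamma$ escapes upward whenever $b$ is at least the amplitude of the weak kink.

\begin{lemma}\label{lem3.1}
If $a\le b$ or $b\ge\kappa$, then $\gamma$ escapes upward.
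\end{lemma}

\begin{proof}
If $a\le b$, then $\gamma$ starts in $\mathcal O_+$. If $2b^2+k=0$, then $\gamma$ is the unbounded solution $y=-b$, $u=-b+e^s$. If $2b^2+k>0$, then $\mu>1$, so initially $w>0$, $y'<0$ and $y<-b<u$. While these inequalities hold, $w'>0$ and $\epsilon y''+qy'<0$ by \eqref{2-2}. Hence they persist, and $w$ is positive and increasing. In the last two cases Lemma \ref{lem2.1}(1) gives the claim.
\end{proof}

\begin{theorem}\label{thm3.1}
If $a<2b$ and $\gamma$ escapes upward, then there is an orbit from $P_m$ to $P_a$. If, for a fixed $b$, $\gamma$ escapes upward for all $a\in(b,2b)$, then there is such an orbit also for $a=2b$.
\end{theorem}

\begin{proof}
Step 1. Let $a<2b$ and suppose there is no such orbit. In the unstable plane of the linearization at $P_m$, the first component solves a second-order equation. So this plane projects isomorphically onto the $(u,w)$-plane. Take the loop in the local unstable manifold given by $(u-m,w)=\rho(\cos\phi,\sin\phi)$, $\phi\in\mathbb R$, with $\rho$ small.

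Along the orbits starting on this loop, $L<\Gamma(m)$, so $(u,w)\ne(m,0)$. Hence $(u-m,w)$ has a continuous polar angle $\theta(s,\phi)$ with $\theta(0,\phi)=\phi$. Each of these orbits escapes or tends to $P_{-b}$. So there is an integer $j(\phi)$ such that eventually $2\pi j<\theta<2\pi j+2\pi$. Clearly $j(\phi+2\pi)=j(\phi)+1$. We obtain a contradiction by showing that $j$ is locally constant.

This is clear near an escaping orbit. Suppose the orbit of $\phi_0$ tends to $P_{-b}$, and let $j=j(\phi_0)$. From some time on it lies in a small neighbourhood $B\subset\{u<m\}$ of $P_{-b}$. A nearby orbit either stays in $B$ from that time on, and has the same $j$, or leaves $B$ close to $\gamma^-$ or $\gamma$. Along $\gamma^-$ the angle stays in $(2\pi j+\pi,2\pi j+2\pi)$ until $\mathcal O_-$ is reached. Along $\gamma$ it starts in $(2\pi j,2\pi j+\pi)$, and it avoids $\pi+2\pi\mathbb Z$ by Lemma \ref{lem2.1}(2). So $\gamma$ reaches $\mathcal O_+$ with angle in $(2\pi j,2\pi j+\pi)$. By continuous dependence, the nearby orbit has the same $j$ in both cases.

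Step 2. Let $a\uparrow2b$, and translate the fronts of Step 1 so that $u(0)=0$. By Lemma \ref{lem2.1}(5), a subsequence converges to a bounded nonconstant solution for $a=2b$. The only equilibria are then $P_{-b}=P_m$ and $P_a$. By \eqref{2-7} the limit runs from $P_m$ to $P_a$.
\end{proof}

\section{Existence and uniqueness of undercompressive fronts}

If $k<0$, the substitution $u\to u/\kappa$, $t\to\kappa^2t$ replaces $(k,\epsilon)$ by $(-2,\epsilon/\kappa^2)$. In view of Lemma \ref{lem3.1}, we assume in the lemmas of Sections 4 and 5 that
\[
k=-2,\qquad 0<b<1,\qquad b\le a\le2b .
\]
Then $-1<m\le0$, $A\ge0$, $c<1$, and
\[
r=2u+A,\qquad E=q^2-r^2,\qquad \Gamma=(u^2-c)^2-r^2 .
\]
At an equilibrium, $r=Uq_U$ and $\Gamma(U)=q_U^2(1-U^2)$, with
\begin{equation}\label{4-1}
2(1-b^2)\le q_{-b}\le2,\qquad q_m=2-ab>0,\qquad q_a=2+b(a-b)\le3 .
\end{equation}
Put $p=q+r$. We shall use the identities
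\begin{gather}
p'=2w(1+y),\qquad \epsilon y''+qy'=2w(1-y^2),\label{4-2}\\
r+bq=2(1-b^2)(u+b)+b\big((u+b)^2-w^2\big).\label{4-3}
\end{gather}

\begin{definition}
A point $(u,w,y)$ is \emph{admissible} if
\[
-b<u<0,\quad 0<w<u+b,\quad -b<y<0,\quad q>0,\quad r-qy\ge0 .
\]
Consider its orbit for $s\ge0$ and the ascent that starts at $s=0$. The point has \emph{type $-$} if this ascent ends with $u<a$ or if the orbit escapes downward. It has \emph{type $+$} if $u$ exceeds $a$ during this ascent and the orbit escapes upward. Otherwise it has \emph{type $0$}.
\end{definition}

Types $+$ and $-$ exclude each other. By Lemma \ref{lem2.1}(3) and the next lemma, both are open conditions. Since $0<\mu<1$, the points of $\gamma$ near $P_{-b}$ are admissible by \eqref{2-10}.

\begin{lemma}\label{lem4.1}
On the ascent from an admissible point the following hold.
\begin{enumerate}
\item $y>-b$, $w<u+b$, $r+bq>0$ and $p>0$. Also $y'>0$ for $s>0$, up to and including the first time at which $y=1$.
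\item The ascent contains a time $s_0\ge0$ with $u(s_0)\ge m$ such that $q>0$ and $y<0$ on $[0,s_0]$, and $\sigma\ge0$ for $s\ge s_0$ as long as $u\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $((u+b)^2-w^2)'=2w(y+b)$. So $w<u+b$ while $y\ge-b$, and then $r+bq>0$ by \eqref{4-3}. At $y=-b$ we would have $\epsilon y'=r+bq>0$, so this value is not reached. Initially $p=r+bq+(1-b)q>0$. The remaining claims follow from \eqref{4-2}. In particular, the solution cannot blow up during the ascent.

(2) Let $[0,s_0)$ be the maximal interval, possibly empty, on which $\sigma<0$. There $u<0$, because $\sigma=A\ge0$ at $u=0$. As long as also $w>0$ and $y<0$, we have $qw'=\epsilon y'-\sigma>0$. This gives $q>0$, $w'>0$ and $y<u<0$, so these inequalities hold on all of $[0,s_0)$, and $s_0<\infty$. If $s_0>0$, then $qw'=\epsilon y'>0$ at $s_0$, so $q>0$ and $y<u\le0$ there as well. From $uw^2-g\ge0$ at $s_0$ we get $u(s_0)\ge m$.

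For $0\le u\le a$ we have $\sigma=uw^2-g\ge0$. At a zero of $\sigma$ with $m\le u<0$ we have $q=r/u$, and \eqref{2-5} gives
\[
\frac{|u|}{w}\,\sigma'=A+2u^2y>A-2bm^2=b(a-b)(2b-a)\ge0 .
\]
Thus $\sigma$ cannot become negative again while $u\le a$.
\end{proof}

The next lemma controls the orbit also when it oscillates around $P_a$.

\begin{lemma}\label{lem4.2}
The orbit of a point of type $0$ tends to $P_a$ and has $y>-b$ for all $s\ge0$. Its ascent contains a time $s_2>s_0$ such that $\sigma\ge0$ on $[s_0,s_2]$ and $V>0$ on $[s_2,\infty)$. If $a\le1$, the ascent never ends.
\end{lemma}

\begin{proof}
Step 1. Suppose that $u\le a$ on the ascent. The ascent cannot end below $a$. It cannot end at $u=a$ either, since then $L=\min\Gamma$ and $w'<0$ at the end point, and the orbit would escape downward. So it lasts forever, and $(w,w')\to0$ along a sequence of times tending to infinity. Hence $L\ge\min\Gamma$, and the orbit tends to $P_a$. Since $V\to g'(a)>0$, any large $s_2$ will do.

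Step 2. Suppose that the ascent passes through $u=a$ at a time $s_a$. Then the orbit does not escape, so the ascent ends at a finite time $s^*$. For $u\ge a$ on the ascent,
\[
u^2-c-\tfrac13w^2>q_a-\tfrac13(a+b)^2>\tfrac13(a+b)(2b-a)\ge0 .
\]
So $F>0$ there, while $N\le0$ by Lemma \ref{lem2.1}(4). It follows that
\begin{equation}\label{4-4}
y>u\ge a\quad\text{on }[s_a,s^*).
\end{equation}
Let $\ell=\min(a,1)$, and let $s_1$ be the last time before $s_a$ with $y=\ell$. On $(s_1,s_a]$ we have $\beta'<\beta-\ell$, and $\beta(s_a)>\ell$. Hence $\beta(s_1)>\ell$, so $\beta'(s_1)>0$ and $H(s_1)<E(s_1)$.

At $s_1$ we have $r\ge\ell q$ and $q+r>0$. If $q\le0$, then $E<0$. If $q>0$, then $E\le(\ell^{-2}-1)r^2$ and $0<r<aq_a$. In both cases $E(s_1)\le\max(\Gamma(a),0)$. Therefore
\[
\Gamma(a)\le\Gamma(u(s^*))=H(s^*)<\max(\Gamma(a),0).
\]
This forces $\Gamma(a)<0$, that is, $a>1$, and $H,L<0$ on $[s^*,\infty)$. Since $\Gamma(m)$ and $\Gamma(-b)$ are positive, the orbit tends to $P_a$.

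Step 3. Put $\alpha=u-w$, so that $\alpha'=y-\alpha$. At $s^*$ we have $y\ge\alpha=\beta>1$. Suppose that $y=1$ at a first time $s_3>s^*$. There $\alpha>1$ and
\[
0\ge\epsilon y'=r-q=-g(1)-(\alpha-1)(\beta-1).
\]
As $g(1)<0$, we get $\beta>1$, $u>1$, $q\ge r>0$ and $E\ge0$ at $s_3$. Since $H=E-4\epsilon w(\beta-1)<0$, we get $w>0$, and then $\Gamma(u)=(q+w^2)^2-r^2>0$. But $\Gamma\le\Gamma(1)=g(1)(3-c+A)<0$ on $[1,a]$, so $u(s_3)>a$. Then $u$ has a later maximum at which $L=\Gamma(u)>0$, a contradiction.

So $y>1$ and $\alpha>1$ on $[s^*,\infty)$. Also $\beta>1$, since otherwise $\beta'<\beta-1$ would prevent $\beta\to a$. Hence $u>1$, $q=\alpha\beta-c>0$ and $V>0$ on $[s^*,\infty)$.

Finally, $\sigma(s_a)>0>\sigma(s^*)$. Let $s_2$ be the first zero of $\sigma$ after $s_a$. Then $q(s_2)=r/u>0$, and $q$ increases on $[s_2,s^*]$. By \eqref{4-4}, $V>0$ on this interval too.
\end{proof}

We now fix $b$ and $\epsilon$, and use $c$, which increases with $a$, as a parameter. An admissible point with $u=\bar u$ is described by the datum $(c,v,y)$, where $v=\bar u^2-w^2$.

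\begin{lemma}[Comparison]\label{lem4.3}
Let two distinct admissible data with the same $\bar u$ satisfy $c_1\le c_2$, $v_1\le v_2$ and $y_1\le y_2$. If the second is not of type $-$, then the first is of type $+$.
\end{lemma}

\begin{proof}
Step 1. Join the data by increasing first $v$, then $c$, then $y$. By \eqref{2-8},
\[
r-qy=2\bar u+2b-b^3+c(b+y)-vy .
\]
This quantity increases on the first two legs and decreases to its final value on the third. Also $q\ge\min(v_1-c_1,v_2-c_2)$. So the whole path is admissible.

Parametrize one leg by $\lambda$. It suffices to prove the following: \emph{if $\lambda_0$ has type $0$, then nearby $\lambda<\lambda_0$ have type $+$ and nearby $\lambda>\lambda_0$ have type $-$.} Indeed, a point that is not of type $-$ then has an interval of type $+$ immediately to its left. The left end of such an interval can have neither type $-$ nor type $0$, so the interval extends to the start of the leg.

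Step 2. At $\lambda_0$ put $h(s)=-\partial_\lambda u(s)$, $\chi=\partial_\lambda c\ge0$ and $\nu=\epsilon h''+qh'$. Differentiating \eqref{2-1} and using $\partial_\lambda A=b\chi$, we obtain
\begin{equation}\label{4-5}
\epsilon h''=\nu-qh',\qquad \nu'=\epsilon h'+Vh+\chi(y+b).
\end{equation}
The function $w$ solves the homogeneous equation, with $\epsilon w-\sigma$ in place of $\nu$. On the ascent put
\[
\eta=wh'-w'h,\qquad \zeta=\frac{\eta'}w,\qquad \bar\nu=\nu-(\epsilon w-\sigma)\frac hw=\epsilon\zeta+\frac{q\eta}{w}.
\]
By \eqref{2-5} and \eqref{4-5}, these functions solve both of the systems
\begin{align}
\eta'&=w\zeta,& \epsilon\zeta'&=-q\zeta+\Big(\frac{\epsilon y'}{w^2}-2y\Big)\eta+\chi(y+b),\label{4-6}\\
\epsilon\eta'&=-q\eta+w\bar\nu,& \bar\nu'&=\frac{\sigma}{w^2}\,\eta+\chi(y+b).\label{4-7}
\end{align}
At $s=0$ we have $2\eta=\partial_\lambda v$ and $\zeta=\partial_\lambda y$. So $\chi,\eta(0),\zeta(0)$ are nonnegative and not all zero.

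On $[0,s_0]$ the system \eqref{4-6} is cooperative by Lemma \ref{lem4.1}, so $\eta,\zeta\ge0$. As $q(s_0)>0$, we get $\bar\nu(s_0)\ge0$. On $[s_0,s_2]$ the system \eqref{4-7} is cooperative by Lemma \ref{lem4.2}. We conclude that $\eta>0$ on $(0,s_2]$ and $\bar\nu(s_2)\ge0$.

Now subtract from $h$ the multiple of $w$ that makes it vanish at $s_2$. The new function solves \eqref{4-5} with $h=0$, $h'>0$ and $\nu\ge0$ at $s_2$. On $[s_2,\infty)$, \eqref{4-5} is a cooperative system for $(h,h',\nu)$ by Lemma \ref{lem4.2}. So $h$ is positive and increasing. Since $V\to g'(a)>0$ and $q$ is bounded, $\nu$, $h'$ and $h$ tend to $+\infty$. As $w\to0$, we have proved that $\partial_\lambda u(s)\to-\infty$.

Step 3. Near $P_a$ choose coordinates $(\xi,Z)\in\mathbb R\times\mathbb R^2$, smooth also in $\lambda$, in which the local stable and unstable manifolds are $\{\xi=0\}$ and $\{Z=0\}$. Let $\xi>0$ on the unstable branch with $u>a$. Since $\Gamma(a)=\min\Gamma$, the branch with $\pm\xi>0$ lies in $\mathcal O_\pm$.

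Along our orbit, $\partial_\lambda\xi$ solves a homogeneous scalar equation whose coefficient has a positive limit. The vector $\partial_\lambda Z$ solves an exponentially stable system with forcing $o(1+|\partial_\lambda\xi|)$. Hence $\partial_\lambda u=(C+o(1))\partial_\lambda\xi+O(1)$ with $C>0$. By Step 2, $\partial_\lambda\xi<0$ for large $s$.

So for $\lambda$ slightly above $\lambda_0$ the orbit follows the branch $\xi<0$ and escapes downward. For $\lambda$ slightly below $\lambda_0$ it follows the orbit of $\lambda_0$, and then stays near $P_a$ until it is in $\mathcal O_+$. Its ascent cannot end below $a$: this could happen only near $P_a$, and Lemma \ref{lem2.1}(3) would then keep $w$ negative until $u<m$. As in Step 1 of Lemma \ref{lem4.2}, $u$ must then exceed $a$ during the ascent. So this datum has type $+$.
\end{proof}

\begin{lemma}\label{lem4.4}
If $\epsilon\ge9b$, then $\gamma$ escapes upward. For any $\epsilon>0$, if $\gamma$ does not escape downward, then
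\begin{equation}\label{4-8}
\min\{\Gamma(-b),\ \Gamma(-b)-\Gamma(a)\}\le14\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Let $\epsilon\ge9b$ and $\theta=b/2$. Since $g'(-b)\ge0$, \eqref{2-9} and \eqref{4-1} give $\epsilon(1-\mu^2)\le2\mu$, so $\mu>\theta$. While $w\ge\theta(u+b)$ and $u\le a$, we have $g\ge-\frac94b^2(u+b)$ and $uw\ge-b^2/4$. Then \eqref{2-4} gives $dN/du\ge\epsilon-5b$, so $N\ge(\epsilon-5b)(u+b)$. At a first point with $w=\theta(u+b)$ we would have
\[
\epsilon\frac{dw}{du}\ge\frac Nw-(u^2-c)\ge\frac{\epsilon-5b}{\theta}-3>\epsilon\theta,
\]
which is impossible. So $\gamma$ reaches $u=a$ with $w,N>0$, and Lemma \ref{lem2.1}(4) applies.

If $\gamma$ does not escape downward, its first ascent covers $-b<u<a$ by Lemma \ref{lem2.1}(3). While $E>0$ and $u<a$, we have $q>|r|$. Then $|y|<1$ by \eqref{2-1}, so $y'>0$, and $w^2<u^2-c\le3$. By \eqref{2-3}, $E\ge\Gamma(-b)-8\sqrt3\,\epsilon$. If $\Gamma(-b)>14\epsilon$, this persists for all $u<a$. Since $E\le\Gamma(u)$ when $q>0$, letting $u\uparrow a$ gives \eqref{4-8}.
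\end{proof}

We return to general $k$.

\begin{theorem}\label{thm4.1}
For each $k\in\mathbb R$ there is a function $\psi(b)=\psi(b;\epsilon)$, continuous in $(b,\epsilon)\in(0,\infty)^2$, with $b<\psi(b)\le2b$ and the following property. For $b/2<a\le2b$, the orbit $\gamma$ escapes upward if $a<\psi(b)$, escapes downward if $a>\psi(b)$, and tends to $P_a$ if $a=\psi(b)<2b$. Moreover,
\begin{align}
\psi(b)&=2b&&\text{if }b\ge\kappa\text{ or }\epsilon\ge9\kappa b,\label{4-9}\\
\psi(b)&\le b+2\epsilon\kappa^2b^{-3}&&\text{if }(\kappa^2-b^2)^3\ge4\epsilon\kappa^4.\label{4-10}
\end{align}
In particular, an undercompressive front with right state $-b$ exists if and only if $\psi(b)<2b$, and it is then unique up to translation.
\end{theorem}

\begin{proof}
Let $\psi(b)$ be the supremum of the $a\in[b,2b]$ for which $\gamma$ escapes upward. For $a<2b$ the equilibrium $P_{-b}$ is hyperbolic, so $\gamma$ depends continuously on the parameters. Lemma \ref{lem3.1} then gives $\psi(b)>b$, and it settles the cases $a\le b$ and $b\ge\kappa$.

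Now let $k=-2$ and $b<1$. By Lemmas \ref{lem2.1}(3) and \ref{lem4.2}, the points of $\gamma$ near $P_{-b}$ have type $+$, $0$ or $-$ according as $\gamma$ escapes upward, tends to $P_a$ or escapes downward. By \eqref{2-9}, $\mu\in(0,1)$ decreases strictly with $c$. So by \eqref{2-10}, the data of $\gamma$ for $a_1<a_2$ are ordered as in Lemma \ref{lem4.3} when $\bar u$ is close to $-b$. Thus, if $\gamma$ does not escape downward for $a_2$, it escapes upward for every $a_1<a_2$. This proves the assertions for $a\neq\psi(b)$. Since both kinds of escape are open conditions, the assertion for $a=\psi(b)<2b$ follows, and so does the continuity of $\psi$ for all $b>0$.

Finally, $\Gamma(-b)\ge4(1-b^2)^3$ by \eqref{4-1}, and $\Gamma(-b)-\Gamma(a)\ge8b^3(a-b)$. Lemma \ref{lem4.4} and rescaling give \eqref{4-9} and \eqref{4-10}.
\end{proof}

\section{Necessary and sufficient condition for a front}

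We now prove the converse of Theorem \ref{thm3.1}. A compressive front may oscillate around $P_m$, so we first study its minima. The second step below uses the sign structure of a cyclic feedback system, as in \cite{MS}.

\begin{lemma}\label{lem5.1}
Let an orbit tend to $P_m$ as $s\to-\infty$, and let $u<m$, $w=0$, $w'\ge0$ at a time $s_*$. Then $q>0$ and $y'\le0$ at $s_*$.
\end{lemma}

\begin{proof}
Step 1. On $(-\infty,s_*]$ we have $H\ge\Gamma(u(s_*))\ge\Gamma(-b)>0$. Near $-\infty$ we have $E>0$, $q>0$ and $|y|<1$. While $E>0$, we have $q>|r|$, and so $|y|<1$ by \eqref{2-1}. We claim that $E>0$ up to $s_*$.

Suppose that $E$ first vanishes at $s_1\le s_*$. Since $H>0$, we have $w\beta'<0$ at $s_1$. The rest of this step is invariant under $(u,A)\mapsto(-u,-A)$, so we assume $w>0>\beta'$. From $E'(s_1)\le0$ we get $y'(s_1)\ge0$. Let $y_1=y(s_1)\in[-1,1]$. If $y'(s_1)=0$, then $|y_1|<1$, since otherwise $y$ would be constant by \eqref{4-2}; thus $y''(s_1)>0$. In any case $y>y_1$ just after $s_1$.

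Let $(s_1,s_3)$ be the maximal interval on which $w>0$ and $y>y_1$; then $s_3\le s_*$. Since $\beta(s_1)<y_1$ and $\beta'<\beta-y_1$, we have $u<\beta<y_1<y$ there. Hence
\begin{equation}\label{5-1}
\big(E+4\epsilon w(y-y_1)\big)'=4\epsilon(u-y)(y-y_1)
\end{equation}
is negative, and $E(s_3)<0$. As $H(s_3)>0$, we have $w(s_3)\neq0$. So $y=y_1$ and $y'\le0$ at $s_3$. But $p(s_1)\ge0$ and $p$ increases, so $E(s_3)<0$ gives $r>|q|$ at $s_3$. Then $y'(s_3)>0$, a contradiction.

Step 2. So $q>0$ and $|y|<1$ on $(-\infty,s_*]$. In the reversed time $\tau=s_*-s$, the functions $(X_1,X_2,X_3)=(-w,\beta',y')$ solve the cooperative system
\[
\frac{dX_1}{d\tau}=X_1+X_2,\qquad \frac{dX_2}{d\tau}=-X_2+X_3,\qquad \epsilon\frac{dX_3}{d\tau}=qX_3+2(1-y^2)X_1 .
\]
At $\tau=0$ we have $X_1=0$ and $X_2\ge0$. If $X_3(0)>0$, then $X_1$ is positive and increasing for $\tau>0$. This contradicts $w(-\infty)=0$.
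\end{proof}

\begin{lemma}\label{lem5.2}
Let $a>b$. If an orbit other than $\gamma$ runs from $P_m$ to $P_a$, then $\gamma$ escapes upward.
\end{lemma}

\begin{proof}
We write $w_\gamma,y_\gamma,q_\gamma$ for the values on the first ascent of $\gamma$, as functions of $u$. For $-b<u\le m$ we have $\sigma<0$. So by the proof of Lemma \ref{lem4.1}(2), these points of $\gamma$ are admissible, with $y_\gamma<u$ and $r-q_\gamma y_\gamma>0$.

Let $T$ be the set of times at which the given orbit has $w=0$ and $u\le m$. It is closed and bounded above. By Lemma \ref{lem2.1}(3), an ascent that ends in $m<u<a$ is followed by a point of $T$. Hence, if $T\ne\emptyset$, an ascent starts at $s_*=\max T$ and does not end below $a$. If $T=\emptyset$, then $u>m$ everywhere, and such an ascent starts at $-\infty$. No admissible point of this ascent has type $-$. By Lemma \ref{lem4.3}, it suffices to find a value of $u$ at which this ascent and $\gamma$ are both admissible and
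\begin{equation}\label{5-2}
w<w_\gamma,\qquad y>y_\gamma .
\end{equation}

Case 1: $T=\emptyset$. Near $-\infty$, the function $y'\exp(\epsilon^{-1}\int_0^sq)$ increases by \eqref{4-2}, and it tends to $0$ at $-\infty$ because $q_m>0$. So $y'>0$, $y>m$ and $w<u-m$ there, and these points are admissible. If $m>-b$, then \eqref{5-2} holds for $u$ close to $m$, because $(w,y)\to(0,m)$. If $m=-b$, the orbit lies in the centre-unstable manifold of $P_{-b}$ but not in the strong unstable manifold. So it is tangent to the centre direction $(1,0,1)$, and \eqref{5-2} follows from \eqref{2-10}.

Case 2: $T\ne\emptyset$. At $s_*$ we have $y\le u$, and $u<m$ because $L<\Gamma(m)$. By Lemma \ref{lem5.1}, $q>0$ and $r\le qy\le qu<0$ there. So $g(u)=qu-r\ge0$, and equality would make this point an equilibrium. Thus $-b<u(s_*)<m$. At this value $0<q_\gamma<q$, and
\[
y_\gamma<r/q_\gamma<r/q\le y .
\]
So \eqref{5-2} holds at $s_*$.

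Follow the ascent as long as $y'\le0$; then $y<0$. Since $d(w_\gamma^2-w^2)/du=2(y-y_\gamma)$, \eqref{5-2} can first fail only through $y=y_\gamma$. At such a point $q>q_\gamma$, so $\epsilon y'=r-qy>r-q_\gamma y_\gamma>0$ by Lemma \ref{lem4.1}(1), a contradiction. So \eqref{5-2} persists. It gives $y>-b$ and $r+bq>0$. Together with $r\le qy$, this yields $q>0$, $r<0$ and $u<0$. Also $q_\gamma>-r/b>0$.

The ascent passes $u=0$, so this stage ends at a finite time, with $y'=0$. Just afterwards $w>0$, and $y'>0$ by \eqref{4-2}. There both points are admissible and \eqref{5-2} holds.
\end{proof}

\begin{theorem}\label{thm5.1}
Let $k\in\mathbb R$, $\epsilon>0$ and $u_->0$, and let $\psi$ be as in Theorem \ref{thm4.1}. Equation \eqref{1-3} has a front with left state $u_-$ and right state $u_+$ if and only if one of the following holds:
\begin{enumerate}
\item $-u_-/2<u_+<u_-$ and $u_-<\psi(u_-+u_+)$;
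\item $u_+\le-u_-/2$ and $u_-=\psi(-u_+)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{2-7} and $\psi(b)>b$, we may assume $|u_+|<u_-$. If $u_+=m>-b$, then $b=u_-+u_+$. By Theorem \ref{thm3.1} and Lemmas \ref{lem3.1} and \ref{lem5.2}, a front exists exactly when $\gamma$ escapes upward, that is, when $a<\psi(b)$. The case $u_+=-b<m$ is contained in Theorem \ref{thm4.1}.

Finally, let $u_+=-b$ and $a=2b$. If $\psi(b)=2b$, Theorem \ref{thm3.1} gives a front. If $\psi(b)<2b$, then $\gamma$ escapes downward, and Lemma \ref{lem5.2} excludes every other orbit.
\end{proof}

Together with \eqref{4-9}, \eqref{4-10} and the continuity of $\psi$ in $\epsilon$, this gives explicit criteria.

\begin{corollary}
Let $u_->0$.
\begin{enumerate}
\item If $k\ge0$ or $\epsilon\ge\frac92|k|$, a front exists if and only if $-u_-/2\le u_+<u_-$.
\item A pair with $u_+<-u_-/2$ has a front for some $\epsilon>0$ if and only if $|u_+|<\min(u_-,\kappa)$.
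\item A pair with $-u_-/2\le u_+<u_-$ has a front for every $\epsilon>0$ if $u_+\ge0$ or $u_-+u_+\ge\kappa$. Otherwise it has no front when $\epsilon$ is small.
\end{enumerate}
\end{corollary}

\section{Vanishing viscosity limit}

In this section $k=-2$, so that $\kappa=1$, and the left state $a\in(0,2)$ is fixed. We have $\psi(\min(a,1))>a$. For a fixed $b\in(a/2,\min(a,1))$ and small $\epsilon$, we have $\psi(b)<a$ by \eqref{4-10}. So for small $\epsilon$ there is an undercompressive front with left state $a$.

Let $u_\epsilon(s)$ be any such front, and let $-b_\epsilon$ be its right state. We translate it so that $r=0$ at $s=0$, on its first ascent. We have $b_\epsilon<\min(a,1)$, and \eqref{4-8} gives
\[
b_\epsilon\to\min(a,1)\quad\text{as }\epsilon\to0 .
\]

\begin{theorem}\label{thm6.1}
Let $k=-2$ and $0<a\le1$. Then $u_\epsilon$ converges uniformly on $\mathbb R$ to the solution of
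\[
\Phi'=1-\sqrt{1-a^2+\Phi^2},\qquad\Phi(0)=0 .
\]
This is a smooth kink if $a<1$, and the weak kink \eqref{1-2} if $a=1$. Moreover,
\[
\lim_{\epsilon\to0}\frac{a-b_\epsilon}{\epsilon}=\frac{a-\sqrt{1-a^2}\,\arcsin a}{a^3}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem4.2}, the front has $w>0$ and $u<a$ everywhere. Suppose that $y$ reaches $1$. At the first such time $y'>0$ and $p>0$, so $E<0$. By \eqref{5-1} with $y_1=1$, $E$ stays below this negative value while $y\ge1$. Then $r>|q|$, so $y$ cannot return to $1$. This contradicts $E\to\Gamma(a)\ge0$.

Thus $y<1$ and $y'>0$ everywhere, and $E$ decreases from $\Gamma(-b_\epsilon)$ to $\Gamma(a)\ge0$. Hence $q=\sqrt{r^2+E}$. As $\epsilon\to0$ we have $A\to0$, $c\to a^2-2$, and $E\to4(1-a^2)$ uniformly. Therefore
\[
w^2=u^2-c-q=\big(1-\sqrt{1-a^2+u^2}\big)^2+o(1)
\]
uniformly in $s$. So $u_\epsilon\to\Phi$ locally uniformly. By monotonicity the convergence is uniform, and then $u_\epsilon'\to\Phi'$ uniformly.

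The bounded increasing functions $y_\epsilon$ converge in distributions to $Y=\Phi-\Phi''$. By \eqref{2-3},
\[
\frac{(a-b_\epsilon)(a+b_\epsilon)^3}{4\epsilon}=\int u_\epsilon'\,dy_\epsilon\longrightarrow\int\Phi'\,dY .
\]
If $a<1$, then $Y=\Phi/\sqrt{1-a^2+\Phi^2}$ and $\Phi'=1-\sqrt{(1-a^2)/(1-Y^2)}$, so the last integral is $2a-2\sqrt{1-a^2}\arcsin a$. If $a=1$, then $Y=\operatorname{sgn}s$ and the integral is $2$.
\end{proof}

Now let $1<a<2$. From here on, symbols without the subscript $\epsilon$ refer to the limit $b=1$, for which
\[
A=a(a-1),\quad c=A-1,\quad \Gamma(-1)=0,\quad\Gamma(a)=-(a-1)(a+1)^3,
\]
and $p=(u+1)^2-w^2$. Define $u_f\in(0,a)$ by $2u_f+A=\sqrt{-\Gamma(a)}$, and put
\[
W(u)=\Big(u^2-c-\sqrt{(2u+A)^2+\Gamma(a)}\Big)^{1/2},\qquad u_f\le u\le a .
\]

\begin{lemma}\label{lem6.1}
We have $0<W<u+1$ on $[u_f,a)$, and $W$ vanishes linearly at $a$. The equation
\begin{equation}\label{6-1}
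(u+1)^2+(u+1)W(u)+W(u)^2=3(u^2-c)
\end{equation}
has exactly one root $\hat u$ in $[u_f,a]$, and $u_f<\hat u<a$.
\end{lemma}

\begin{proof}
On $[u_f,a)$ we have $(u^2-c)^2-(r^2+\Gamma(a))=\Gamma(u)-\Gamma(a)>0$, with a double zero at $a$. So $u^2-c$ keeps its positive sign on $[u_f,a]$. Together with $(u+1)^2=u^2-c+r$, this proves the first sentence.

Equation \eqref{6-1} says that $D(u)=F(u,u+1)-F(u,W(u))$ vanishes. Both $w=u+1$ and $w=W(u)$ are level curves of $E$, and along such a curve $dF/du=uw+g/w$. Hence
\[
\frac{dD}{du}=(u+1-W)\Big(u-\frac{g}{(u+1)W}\Big)>0\quad\text{on }(u_f,a).
\]
At $u_f$, the value $W=\sqrt{u^2-c}$ is the strict maximum point of $F(u,\cdot)$ on $[0,\infty)$, so $D(u_f)<0$. Finally, $D(a)=\frac13(a+1)^2(2-a)>0$.
\end{proof}

\begin{theorem}\label{thm6.2}
Let $k=-2$ and $1<a<2$. Then $u_\epsilon$ converges uniformly on $\mathbb R$ to the increasing Lipschitz function $\Phi$ given by $\Phi(0)=-A/2$ and
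\[
\Phi'=\Phi+1\ \text{ where }\Phi<\hat u,\qquad \Phi'=W(\Phi)\ \text{ where }\Phi>\hat u .
\]
The wave $\Phi(ct-x)$ is a weak solution of \eqref{1-1} with a corner at height $\hat u$. Moreover,
\begin{gather}
\lim_{\epsilon\to0}\epsilon\int_{\mathbb R}\big((u_\epsilon')^2+(u_\epsilon'')^2\big)ds=\tfrac14(a-1)(a+1)^3,\label{6-2}\\
\lim_{\epsilon\to0}\epsilon\log\frac1{1-b_\epsilon}=I(a):=\int_{-A/2}^{\hat u}\frac{2u+A}{u+1}\,du>0 .\label{6-3}
\end{gather}
\end{theorem}

Here a weak solution is a solution in distributions of
\[
y_t+(u^3+uu_x^2+ku)_x-(u^2u_x-\tfrac13u_x^3)_{xx}=0 .
\]
The mechanism behind \eqref{6-3} is a canard in the sense of \cite{BCDD}: the front follows $y=-1$ into the region $q<0$, where this value is repelling.

\begin{proof}
Step 1: compactness. Formula \eqref{6-2} follows from \eqref{2-7}, and it shows that $\epsilon w_\epsilon'\to0$ in $L^2$. By Lemma \ref{lem2.1}(5) and \eqref{2-4}, $u_\epsilon$ and $N_\epsilon$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to functions $u$ and $N$. Let $S\in(0,\infty]$ be the first time at which $u=a$.

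For $s<S$ and small $\epsilon$, the interval $(-\infty,s]$ lies in the first ascent. There $w_\epsilon'<u_\epsilon+1$, and $p_\epsilon$ is positive and increasing. By Helly's theorem we may assume that $w_\epsilon\to w=u'$ a.e.\ on $(-\infty,S)$. The limit $w\ge0$ has locally bounded variation and satisfies $w'\le u+1$, so it jumps only downward. We take it right-continuous. On $(-\infty,S)$, $p$ is nonnegative and nondecreasing, $L_\epsilon\to E$ in $L^2_{\rm loc}$, and
\begin{equation}\label{6-4}
N=F(u,w),\qquad N'=g(u)+uw^2,\qquad \Gamma(a)\le E\le0 .
\end{equation}

We draw two consequences. First, $N$ is continuous, and $\partial_wF=q$ decreases strictly in $w\ge0$. So at a jump of $w$,
\begin{equation}\label{6-5}
q(s-)<0<q(s+).
\end{equation}
Second, on an interval where $w$ is continuous and $q\ne0$, the implicit function theorem makes $w$ a $C^1$ function. There \eqref{6-4} gives
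\begin{equation}\label{6-6}
r/q=u-w'\ge-1,\qquad q'=2wr/q,\qquad E'=0 .
\end{equation}

Step 2: the part below the corner. Where $p>0$, the inequality $E\le0$ gives $-r<q\le r$, so $r>0$. Hence $p=0$ for $s\le0$. Let $\hat s=\sup\{s<S:p(s)=0\}\ge0$. For $s<\hat s$ we have $q=-r$ and $w=u+1=(1-A/2)e^s$.

Suppose that $\hat s=S$. Then $S<\infty$ and $N(S)=F(a,a+1)>0$. So $N_\epsilon\ge C^{-1}$ on some interval $[S-\tau,S+\tau]$ for small $\epsilon$. On it $w_\epsilon$ stays positive, because $\epsilon w_\epsilon'=N_\epsilon>0$ at a zero. Integrating $N_\epsilon\le\epsilon w_\epsilon'+Cw_\epsilon$ over $[S,S+\tau]$ shows that $u_\epsilon(S+\tau)>a$ for small $\epsilon$. By Lemma \ref{lem2.1}(4) the front would escape. Thus $\hat s<S$.

Step 3: the part above the corner. On $(\hat s,S)$ we have $r>0$ and $q>-r$. Suppose that $q\le0$ on an open subinterval. By \eqref{6-5}, $w$ is continuous there. By \eqref{6-6}, $q$ cannot be negative, so $q\equiv0$. Then $N=\frac23(u^2-c)^{3/2}$ and $N'=2uw^2$. Comparison with \eqref{6-4} gives $r=0$, a contradiction.

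So $q>0$ on a dense subset of $(\hat s,S)$. By \eqref{6-5} and \eqref{6-6}, once $q$ is positive it is continuous and nondecreasing. Hence $q>0$ and $E$ is constant on $(\hat s,S)$.

As $s\uparrow S$ we have $u\to a$. Indeed, if $S=\infty$, then $u$ has a limit in $[-A/2,a]\subset(m,a]$ and $w\in L^2$. Since $N$ is bounded, \eqref{6-4} shows that this limit is a root of $g$. Now $E\le\Gamma(u)$ because $q>0$, so $E=\Gamma(a)$. This means that $u\ge u_f$ and $w=W(u)$ on $(\hat s,S)$. The continuity of $N$ at $\hat s$ and Lemma \ref{lem6.1} give $u(\hat s)=\hat u$ and $S=\infty$. Thus $u=\Phi$, and the whole family converges. The two equations in \eqref{6-4} are the integrated weak form of \eqref{1-1}.

The convergence is uniform for $s\le0$ by monotonicity. For $s_1>\hat s$ we have $L_\epsilon(s_1)\to\Gamma(a)$, and $a$ is the only global minimum point of $\Gamma$. By \eqref{2-6}, all critical values of $u_\epsilon$ after $s_1$ are $a+o(1)$. So the convergence is uniform on $\mathbb R$.

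Step 4: the exponent. Put $\delta=1-b_\epsilon$ and $z=1+y_\epsilon$. On the first ascent, $z>\delta$, $p_\epsilon>0$, and
\begin{equation}\label{6-7}
p_\epsilon'=2w_\epsilon z,\qquad \epsilon z'=p_\epsilon-q_\epsilon z .
\end{equation}
By Steps 2 and 3, the limit $q$ is negative exactly on $(0,\hat s)$, and $-\int_0^{\hat s}q\,ds=I(a)$. By \eqref{6-7},
\[
\delta\int_0^{\hat s}\exp\Big(-\frac1\epsilon\int_0^sq_\epsilon\Big)ds\le\int_0^{\hat s}z\,ds=\int_0^{\hat s}(1+u_\epsilon-w_\epsilon')\,ds\le C .
\]
Since $q_\epsilon\to q$ in $L^1_{\rm loc}$, this gives $\liminf\epsilon\log(1/\delta)\ge I(a)$.

For $s\le-1$ we have $q_\epsilon>-r_\epsilon\ge C^{-1}$. There $y_\epsilon$ cannot reach $0$, so $y_\epsilon'>0$, that is, $z<p_\epsilon/q_\epsilon$. Hence $dp_\epsilon/du\le Cp_\epsilon$. Since $p_\epsilon(-\infty)\le2\delta$, we get $p_\epsilon+z\le C\delta$ at $s=-1$. By \eqref{6-7}, the function $M=p_\epsilon+\sqrt\epsilon\,z$ satisfies
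\[
M'\le\Big(\frac{\max(-q_\epsilon,0)}{\epsilon}+\frac C{\sqrt\epsilon}\Big)M
\]
on the ascent. Integrating from $-1$ to $\hat s+1$, we obtain
\[
p_\epsilon(\hat s+1)\le C\delta\exp\frac{I(a)+o(1)}{\epsilon}.
\]
The left side tends to $p(\hat s+1)>0$. So $\limsup\epsilon\log(1/\delta)\le I(a)$, which proves \eqref{6-3}.
\end{proof}

\end{document}
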